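# The Minimax Regret of Reinforcement Learning with Multinomial Logit Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic MDPs whose transitions follow a multinomial logit (MNL) model. Li et al. (2024) obtained a regret of $\widetilde O(dH^2\sqrt K+\kappa^{-1}d^2H^2)$ at constant cost per episode, where $d$ is the feature dimension, $H$ the episode length and $K$ the number of episodes. Later work reduced the first term to $dH^{3/2}\sqrt K$, but retained a curvature constant $\kappa^{-1}$ that grows polynomially with the number of reachable states. We remove this dependence entirely. We give a constant-cost algorithm with regret $\widetilde O(d\sqrt{H\mathcal V_K}+\rho d^2H^2)$, where $\mathcal V_K\le H^2K$ is a total variance, $\rho\le e^{2B}$ is the largest odds ratio between two next states, and $B$ bounds the parameter norm. A refinement makes the first term depend only logarithmically on $B$. Finally, we prove a lower bound that matches both terms. For $H\ge2$, $1\le B\le\sqrt d$ and every $K$, the minimax regret is $\widetilde\Theta(\min\{HK,\ dH^{3/2}\sqrt K+e^{2B}d^2H^2\})$.

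## 1 Introduction

The purpose of function approximation in reinforcement learning (RL) is to replace the size of the state space by the dimension of a model. Linear mixture MDPs achieve this (Ayoub et al., 2020; Zhou et al., 2021), but a linear model need not produce probability distributions. Hwang and Oh (2023) therefore proposed to model transitions by a softmax of linear scores.

The guarantees for this model involve a curvature constant $\kappa$. Li et al. (2024) observed that $\kappa^{-1}\ge U^2$, where $U$ is the number of states reachable in one step. They moved $\kappa^{-1}$ to an additive term, as did Cho et al. (2024). Boudart et al. (2026) and Kim et al. (2026) then obtained variance-aware bounds, and the latter reached the rate $dH^{3/2}\sqrt K$ of the lower bound of Park et al. (2024).

These rates take effect only after a number of episodes polynomial in $U$. When $U\ge K$, as is natural with a large state space, none of the guarantees improves on the trivial bound $HK$. This leads to the following question:

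> *Can MNL mixture MDPs be learned efficiently with no dependence on the number of states in the regret, and what is the exact price of the non-linearity?*

We answer both parts. The price is governed by the largest odds ratio $\rho$ between two next states, which satisfies $\rho\le\min\{e^{2B},\kappa^{-1/2}\}$.

- We propose UCRL-MNL-VB, with regret $\widetilde O(dH^{3/2}\sqrt K+\rho d^2H^2)$ and constant cost per episode. The bound adapts to the variance of the optimal value function. It contains neither $\kappa$ nor $U$, even inside logarithms.
- We propose UCRL-MNL-CS, which also removes all polynomial dependence on $B$ from the $\sqrt K$ term. It fits a second model on those next states whose scores are already known to constant accuracy.
- We prove a lower bound that matches both terms for every $K$ when $1\le B\le\sqrt d$. In particular, the exponent $2B$ and the factor $d^2H^2$ are optimal.

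**Table 1.** Regret bounds up to logarithmic factors. Cost refers to the dependence on the episode index $k$. The quantities $\bar\sigma$ and $\kappa_F$ are described in Section 2.

| Reference | Regret | Dependence on $U$ | Cost |
|---|---|---|---|
| Li et al. (2024); Cho et al. (2024) | $dH^2\sqrt K+\kappa^{-1}d^2H^2$ | polynomial | $O(1)$ |
| Boudart et al. (2026) | $BdH^2\bar\sigma\sqrt K+\mathrm{poly}(\kappa^{-1},d,H)$ | polynomial | non-concave planning |
| Kim et al. (2026) | $dH^{3/2}\sqrt K+\kappa_F^{-1}d^{5/2}H^{5/2}$ | polynomial | $O(1)$ |
| **Theorems 1 and 2** | $dH^{3/2}\sqrt K+\rho d^2H^2$ | **none** | $O(1)$ |
| Lower bound, Park et al. (2024) | $dH^{3/2}\sqrt K$ for large $K$ | – | – |
| **Lower bound, Corollary 1** | $\min\{HK,\ dH^{3/2}\sqrt K+\rho d^2H^2\}$ | – | – |

**Organization.** Sections 2 and 3 cover related work and the setup. Sections 4 and 5 present the two algorithms, Section 6 gives the lower bound, and Section 7 concludes. All proofs are in the appendices.

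**Notations.** We write $\|x\|_A^2=x^\top Ax$ and $[t]_+=\max\{t,0\}$. For a distribution $q$ and a function $f$, the mean and variance are $qf$ and $\mathrm{Var}_q(f)$. The letters $c,C$ denote positive absolute constants. In our results, $\widetilde O$ hides factors polylogarithmic in $K,H,\rho$ and $1/\delta$.

## 2 Related Work

**RL with MNL Function Approximation.** Two works are closest to ours. Boudart et al. (2026) bound the regret through $\bar\sigma^2$, a normalized average variance of the optimal value under optimal actions. Their algorithm uses a forced exploration phase of length proportional to $\kappa^{-8}d^6$ and a non-concave maximization.

Kim et al. (2026) combine the online Newton step with a variance-sensitive bonus. Their constant $\kappa_F$ lower bounds the eigenvalues of the softmax Hessian, and satisfies $\kappa_F^{-1}\ge\max\{U,\rho\}/2$ (Appendix C). Their bonus, like that of Li et al. (2024), contains a maximum over next states. The variance measures in these two works differ from ours, so our comparison concerns worst-case guarantees.

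**Variance-Aware RL.** Bernstein bonuses and the law of total variance give optimal horizon dependence in tabular and linear mixture MDPs (Azar et al., 2017; Zhou et al., 2021). We use these ideas, together with the device of telescoping squared values (Zhang et al., 2021). Our total variance is the one studied by Zhou et al. (2023).

**Logistic and MNL Bandits.** Our estimator is a variant of the online Newton step (Hazan et al., 2007), analyzed through self-concordance (Bach, 2010). Online confidence sets based on local Hessians were developed by Faury et al. (2022) and Zhang and Sugiyama (2023). Running one estimator inside the confidence set of another comes from Faury et al. (2022) and Lee and Oh (2025). Long initial learning phases are known to be unavoidable in some logistic and ridge bandit problems (Dong et al., 2019; Jun et al., 2021; Rajaraman et al., 2023). We determine the cost of this phase for MNL mixture MDPs.

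## 3 Problem Setup

**Inhomogeneous, Episodic MDPs.** An MDP has finite state and action spaces $\mathcal S,\mathcal A$, known rewards $r_h(s,a)\in[0,1]$, and transitions $\mathbb P_h(\cdot\mid s,a)$ for $h\in[H]$. We write $V_h^\pi$ for the value of a policy $\pi$, and $V_h^*,Q_h^*$ for the optimal values, with $V_{H+1}\equiv0$.

**Learning Protocol.** In episode $k$, the learner picks a policy $\pi_k$ and follows it from an arbitrary state $s_{k,1}$, producing $(s_{k,h},a_{k,h})_h$. Let $P_{k,h}=\mathbb P_h(\cdot\mid s_{k,h},a_{k,h})$. The regret and the total variance are

$$
\mathrm{Reg}(K)=\sum_{k=1}^K(V_1^*-V_1^{\pi_k})(s_{k,1}),\qquad 
\mathcal V_K=\min\Big\{H^2K,\ \sum_{k,h}\mathrm{Var}_{P_{k,h}}(V^*_{h+1})\Big\}.
$$

**MNL Mixture MDPs.** We use the model of Li et al. (2024).

**Definition 1 (MNL Mixture MDP).** The learner knows reachable sets $\mathcal S_{h,s,a}$, of maximum size $U$, and features $\phi(s'\mid s,a)\in\mathbb R^d$ of norm at most one. There are unknown $\theta_h^*\in\Theta=\{\theta:\|\theta\|_2\le B\}$ such that

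$$
\mathbb P_h(s'\mid s,a)\propto\exp\big(\phi(s'\mid s,a)^\top\theta_h^*\big),\qquad s'\in\mathcal S_{h,s,a}.
$$

When $(h,s,a)$ is clear, we abbreviate the feature to $\phi(s')$. For nonempty $T\subseteq\mathcal S_{h,s,a}$, let $p_\theta^T$ be the distribution on $T$ proportional to $e^{\phi^\top\theta}$. We omit $T$ when it is the whole reachable set. The constant of Li et al. is $\kappa=\min p_\theta(s')p_\theta(s'')$, taken over $\theta\in\Theta$, all $(h,s,a)$ and all reachable $s',s''$.

**Definition 2 (Odds Ratio).** Let $D=\max\|\phi(s')-\phi(s'')\|_2$ over all $(h,s,a)$ and reachable $s',s''$. Define

$$
\rho=\max_{\theta\in\Theta}\ \max_{h,s,a,s',s''}\frac{p_\theta(s')}{p_\theta(s'')}=e^{DB}.
$$

We assume $DB>0$, since otherwise the transitions are known. Our algorithms may use any upper bound on $D$, such as $2$, with $\rho=e^{DB}$ changed accordingly.

**Claim 1.** *We have $\rho\le e^{2B}$ and $\max\{\rho,U\}\le\kappa^{-1/2}$.*

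Throughout, we fix $K$ and $\delta\in(0,1)$, and set

$$
\omega=1+2\log\rho,\qquad \iota=\log(5KH\omega^2/\delta).
$$

## 4 State-Independent Algorithm

Earlier bonuses control a second-order error by the uncertainty of the worst next state. Summing this over episodes requires every reachable state to have non-negligible probability, which introduces $\kappa^{-1}$. We use the average uncertainty under the estimated model instead. The cost is a change of measure, which our estimator keeps of order $\rho$.

### 4.1 Parameter Estimation

Set

$$
\lambda=17\omega D^2d\iota,\qquad \beta^2=17\omega(1+DB)^2d\iota .
$$

Start from $z_{1,h}=0$ and $W_{1,h}=\lambda I$. In episode $k$, the estimate is

$$
\theta_{k,h}=\arg\min_{\theta\in\Theta}\|\theta-z_{k,h}\|_{W_{k,h}}.\tag{1}
$$

For each $(s,a)$, let $q=p_{\theta_{k,h}}$, and let $\mu$ and $\Sigma$ be the mean and covariance of $\phi$ under $q$. We suppress their dependence on $(k,h,s,a)$. After the transition, we evaluate them at $(s_{k,h},a_{k,h})$, put $g=\phi(s_{k,h+1})-\mu$, and update

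$$
W_{k+1,h}=W_{k,h}+\Sigma+gg^\top,\qquad z_{k+1,h}=\theta_{k,h}+2\omega W_{k+1,h}^{-1}g.\tag{2}
$$

The matrix thus accumulates both the Hessian of the log-loss and the outer product of its gradient.

**Lemma 1.** *Let $\mathcal C_{k,h}=\{\theta\in\mathbb R^d:\|\theta-\theta_{k,h}\|_{W_{k,h}}\le\beta\}$. With probability at least $1-\delta/5$, for all $k,h$,*

$$
\theta_h^*\in\mathcal C_{k,h}\qquad\text{and}\qquad\|\theta_h^*-\theta_{k,h}\|_2\le B+1/D.
$$

**Remark 1.** Two points of $\Theta$ can be $2B$ apart, which would give a likelihood ratio of $\rho^2$. The second conclusion gives $\mathbb P_h(\cdot\mid s,a)\le e\rho\,q$ from the first episode on. This is what produces the optimal exponent.

### 4.2 Optimistic Value Function Construction

Call a triple $(q,x,y)$, consisting of a distribution and two nonnegative numbers, *valid* at $(h,s,a)$ if

$$
|\mathbb P_hV(s,a)-qV|\le\sqrt{x\,\mathrm{Var}_q(V)}+Hy\qquad\text{for all }V:\mathcal S\to[0,H].\tag{3}
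$$

**Lemma 2.** *On the event of Lemma 1, the following triple is valid for all $(k,h,s,a)$:*

$$
q=p_{\theta_{k,h}},\qquad x=\beta^2\,\mathrm{tr}(W_{k,h}^{-1}\Sigma),\qquad y=2\rho x.\tag{4}
$$

Given such triples, set $V_{k,H+1}=0$ and compute backwards

$$
Q_{k,h}(s,a)=\min\Big\{H,\ r_h(s,a)+qV_{k,h+1}+\sqrt{x\,\mathrm{Var}_q(V_{k,h+1})}+Hy\Big\},\tag{5}
$$

with $V_{k,h}(s)=\max_aQ_{k,h}(s,a)$.

### 4.3 Regret Guarantee

**Algorithm 1 (UCRL-MNL-VB, variance bonus).** In each episode $k$:

1. Compute $\theta_{k,h}$ by (1) for every $h$.
2. Compute $Q_{k,h}$ by (5), using the triples (4).
3. Follow a deterministic greedy policy, and apply (2) after each transition.

**Theorem 1.** *With probability at least $1-\delta$, Algorithm 1 satisfies*

$$
\mathrm{Reg}(K)\le C\Big(\omega^{3/2}\iota\,d\sqrt{H\mathcal V_K}+\omega^3\iota^2\rho\,d^2H^2\Big).
$$

**Remark 2.** The algorithm carries $O(Hd^2)$ numbers between episodes. An update costs $O(Ud^2+d^3)$ operations and one projection, and each entry of $Q_{k,h}$ costs $O(Ud^2)$. As in Li et al. (2024), planning is by backward induction over states and actions, and "constant cost" means independent of $k$.

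## 5 Norm-Independent Dominant Term

The first term of Theorem 1 contains $\omega^{3/2}$, which can be of order $B^{3/2}$. We now remove this factor.

### 5.1 Parameter Estimation on Core Sets

Lee and Oh (2025) use a sharper estimator in rounds where the scores of *all* outcomes are known to constant accuracy. Here such rounds may never occur, because some next states can be extremely rare. We use instead the fact that an MNL model conditioned on a subset of outcomes is again an MNL model with the same parameter.

Keep running (1)–(2). For each $(k,h,s,a)$, define the *core set*

$$
T=\Big\{s'\in\mathcal S_{h,s,a}:\ \|\phi(s')-\mu\|_{W_{k,h}^{-1}}\le\frac1{4\beta}\Big\}.
$$

A second estimator starts from $\bar z_{1,h}=0$ and $\bar W_{1,h}=B^{-2}I$, and uses

$$
\bar\theta_{k,h}=\arg\min_{\theta\in\mathcal C_{k,h}}\|\theta-\bar z_{k,h}\|_{\bar W_{k,h}}.\tag{6}
$$

Let $\bar q=p^T_{\bar\theta_{k,h}}$, with feature mean $\bar\mu$ and covariance $\bar\Sigma$. If $T$ is empty, put $\bar q=q$ and $\bar\Sigma=0$. When $s_{k,h+1}$ lies in the core set of the visited pair, put $\bar g=\phi(s_{k,h+1})-\bar\mu$ and update

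$$
\bar W_{k+1,h}=\bar W_{k,h}+\bar\Sigma+\bar g\bar g^\top,\qquad \bar z_{k+1,h}=\bar\theta_{k,h}+4\bar W_{k+1,h}^{-1}\bar g.\tag{7}
$$

Otherwise set $\bar W_{k+1,h}=\bar W_{k,h}$ and $\bar z_{k+1,h}=\bar\theta_{k,h}$.

**Lemma 3.** *With probability at least $1-2\delta/5$, the event of Lemma 1 holds and $\|\bar\theta_{k,h}-\theta_h^*\|^2_{\bar W_{k,h}}\le69d\iota$ for all $k,h$.*

### 5.2 Optimistic Value Function Construction

The probability of leaving the core set is of second order, so it can be charged to the last term of (3).

**Lemma 4.** *On the event of Lemma 3, the triple $(\bar q,\bar x,\bar y)$ is valid for all $(k,h,s,a)$, where $x$ is as in (4) and*

$$
\bar x=69d\iota\,\mathrm{tr}(\bar W_{k,h}^{-1}\bar\Sigma),\qquad\bar y=2\bar x+44\rho x.\tag{8}
$$

### 5.3 Regret Guarantee

**Algorithm 2 (UCRL-MNL-CS, core sets).** In each episode $k$:

1. Compute $\theta_{k,h}$ by (1) and $\bar\theta_{k,h}$ by (6) for every $h$.
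2. Compute $Q_{k,h}$ by (5), using the triples $(\bar q,\bar x,\bar y)$.
3. Follow a deterministic greedy policy, and update both estimators after each transition.

Since (6) is a projection onto an ellipsoid, the cost has the same order as that of Algorithm 1.

**Theorem 2.** *With probability at least $1-\delta$, Algorithm 2 satisfies*

$$
\mathrm{Reg}(K)\le C\Big(\iota\,d\sqrt{H\mathcal V_K}+\omega^3\iota^2\rho\,d^2H^2\Big)\le\widetilde O\big(dH^{3/2}\sqrt K+\rho d^2H^2\big).
$$

**Remark 3.** Up to logarithmic factors, Theorem 2 improves the two terms of Li et al. (2024) by factors of $\sqrt H$ and at least $\max\{U,\rho\}$, respectively. It improves the additive term of Kim et al. (2026) by a factor of order at least $\sqrt{dH}\max\{1,U/\rho\}$. For $B=O(1)$ the additive term can be dropped at every $K$, because $\min\{HK,d^2H^2\}\le dH^{3/2}\sqrt K$.

## 6 Lower Bound

We use the chain with an absorbing rewarding state from Zhou et al. (2021) and Park et al. (2024), with two changes. First, we make the rewarding state unlikely by duplicating the other state, so that none of the parameter norm is spent on a bias. Second, we draw the parameters from a truncated Gaussian prior. The posterior is then strongly log-concave, a property that Zhu et al. (2026) use for upper bounds. Here it limits how far each rare success can move the posterior mean.

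**Theorem 3.** *Let $d,K\ge1$, $H\ge2$ and $0<b\le\min\{B,d\}$, and put $b_1=\min\{b,1\}$. There is a family of MNL mixture MDPs with finite state and action spaces and $D=2$, differing only in $(\theta_h^*)_h$, such that every algorithm has, on some member,*

$$
\mathbb E[\mathrm{Reg}(K)]\ge c\,Hb_1\min\Big\{K,\ \frac{Hd^2b_1^2}{b^4}\,e^{2b-4b^2/d}\Big\}.
$$

Let $\mathfrak R(d,H,K,B)$ be the minimax expected regret over all MDPs in Definition 1.

**Corollary 1 (Minimax Regret).** *For $H\ge2$, $1\le B\le\sqrt d$ and every $K\ge1$,*

$$
\mathfrak R(d,H,K,B)\ge c\min\big\{HK,\ dH^{3/2}\sqrt K+B^{-4}e^{2B}d^2H^2\big\}.
$$

*Consequently, up to factors polynomial in $\log(KH)$ alone, the minimax regret equals*

$$
\min\big\{HK,\ dH^{3/2}\sqrt K+e^{2B}d^2H^2\big\},
$$

*and Algorithm 2 attains it.*

**Remark 4.** The hard instances have $\rho=e^{2B}$, so the linear dependence on $\rho$ in Theorem 2 cannot be replaced by a smaller power. For arbitrary $B\ge1$ and $d\ge4$, the choice $b=\min\{B,d/4\}$ still gives the lower bound $c\min\{HK,\ b^{-4}e^bd^2H^2\}$.

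## 7 Conclusion and Future Work

MNL mixture MDPs can be learned at constant cost per episode with regret independent of the number of reachable states. The non-linearity costs an additive $e^{2B}d^2H^2$, and this is tight up to logarithmic factors when $1\le B\le\sqrt d$.

Two questions remain. We do not determine the exact rate when $B$ is much larger than $\sqrt d$. Also, our hard instances have about $He^{2B}$ reachable states, and a smaller exponent may be possible when $U$ is fixed.

## A Properties of the Multinomial Logit Model

**Lemma 5.** *Let $q$ be a distribution on a finite set, and let $Z$ be a function with $qZ=0$. Put $p\propto qe^Z$ and $v=q(Z^2)$.*

*(i) If $\max Z-\min Z\le M$, then $\max\{v,\ p(Z^2)\}\le(1+M)\,pZ$.*

*(ii) If $\max Z\le L$, then $p\le e^Lq$, and every $V$ with values in $[0,H]$ satisfies*

$$
|pV-qV|\le\sqrt{v\,\mathrm{Var}_q(V)}+\tfrac12He^Lv.
$$

*Proof.* Let $f(t)=\log q(e^{tZ})$ and $\Lambda=f(1)$. Jensen's inequality gives $\Lambda\ge0$.

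(i) The derivatives $f''$ and $f'''$ are the second and third central moments of $Z$ under the distribution proportional to $qe^{tZ}$. Hence $|f'''|\le Mf''$, and $f''(t)\ge ve^{-tM}$ for $t\ge0$. Since $f'(0)=0$ and $\int_0^1e^{-tM}dt\ge1/(1+M)$, we get $pZ=f'(1)\ge v/(1+M)$.

For $z\le M$ we also have $z(e^z-1)=z^2e^z\int_0^1e^{-tz}dt\ge z^2e^z/(1+M)$. As $qZ=0$ implies $|Z|\le M$,

$$
pZ=e^{-\Lambda}q\big(Z(e^Z-1)\big)\ge p(Z^2)/(1+M).
$$

(ii) We have $p=qe^{Z-\Lambda}\le e^Lq$. Write $e^{Z-\Lambda}=1+Z-\Lambda+\psi$. Then $\psi\ge0$, and taking expectations under $q$ gives $q\psi=\Lambda$. Therefore

$$
pV-qV=q(ZV)+\big(q(\psi V)-\Lambda\,qV\big).
$$

The first term is a covariance, so its absolute value is at most $\sqrt{v\,\mathrm{Var}_q(V)}$. The second is a difference of two numbers in $[0,H\Lambda]$. Finally, $\Lambda\le q(e^Z-1-Z)\le e^Lv/2$ by Taylor's theorem. ∎

We apply Lemma 5 with $q=p_\theta^T$, $p=p_{\theta^*}^T$ and $Z=(\phi-\mu)^\top(\theta^*-\theta)$, where $\mu,\Sigma$ are the feature mean and covariance under $q$. In that case, for any $W\succ0$,

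$$
v=\|\theta^*-\theta\|_\Sigma^2\le\|\theta^*-\theta\|_W^2\,\mathrm{tr}(W^{-1}\Sigma).\tag{9}
$$

Both estimators are instances of one scheme. Fix $h$, write $\theta^*=\theta_h^*$, and let $\mathcal F_k$ be the history up to and including $a_{k,h}$. Let $\mathcal C_k$ be a nonempty closed convex set and $T_k$ a subset of the current reachable set, both $\mathcal F_k$-measurable.

Fix $\lambda_0,M>0$ and put $w=1+M$. Start from $z_1=0$ and $W_1=\lambda_0I$, and let $\theta_k$ be the $W_k$-projection of $z_k$ onto $\mathcal C_k$. If $s_{k,h+1}\in T_k$, update

$$
W_{k+1}=W_k+\Sigma_k+g_kg_k^\top,\qquad z_{k+1}=\theta_k+2wW_{k+1}^{-1}g_k.
$$

Here $\mu_k,\Sigma_k$ are the feature mean and covariance under $p_{\theta_k}^{T_k}$, and $g_k=\phi(s_{k,h+1})-\mu_k$. If $s_{k,h+1}\notin T_k$, use the same formulas with $\Sigma_k=0$ and $g_k=0$.

Call round $k$ *regular* if $\theta^*\in\mathcal C_k$ and $(\phi(s')-\phi(s''))^\top(\theta^*-\theta_k)\le M$ for all $s',s''\in T_k$. This event is $\mathcal F_k$-measurable.

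**Lemma 6.** *With probability at least $1-\delta'$, for every $k$ such that rounds $1,\dots,k$ are regular,*

$$
\|\theta_k-\theta^*\|_{W_k}^2\le\lambda_0B^2+w^2\big(4\log\det(W_k/\lambda_0)+13\log(1/\delta')\big).
$$

*Proof.* Put $Z_k=g_k^\top(\theta^*-\theta_k)$, $v_k=\|\theta^*-\theta_k\|^2_{\Sigma_k}$ and $Y_k=Z_k^2-4wZ_k$. Expanding the update gives

$$
\|z_{k+1}-\theta^*\|^2_{W_{k+1}}=\|\theta_k-\theta^*\|^2_{W_k}+v_k+Y_k+4w^2\|g_k\|^2_{W_{k+1}^{-1}}.\tag{10}
$$

By concavity of $\log\det$,

$$
\|g_k\|^2_{W_{k+1}^{-1}}\le\mathrm{tr}\big(W_{k+1}^{-1}(W_{k+1}-W_k)\big)\le\log\det W_{k+1}-\log\det W_k.
$$

In a regular round, condition on $\mathcal F_k$ and on $s_{k,h+1}\in T_k$. The next state then has law $p_{\theta^*}^{T_k}$. With $J=\mathbb EZ_k$, Lemma 5(i) gives $0\le v_k\le wJ$ and $\mathbb EZ_k^2\le wJ$. Also $|Y_k|\le5w|Z_k|\le5w^2$. Take $t=1/(13w^2)$ and use $e^u\le1+u+u^2$ for $|u|\le1$:

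$$
\log\mathbb Ee^{t(v_k+Y_k)}\le t\big(v_k+\mathbb EY_k+t\,\mathbb EY_k^2\big)\le twJ\Big(1+1-4+\frac{25}{13}\Big)\le0.
$$

If $s_{k,h+1}\notin T_k$, then $v_k+Y_k=0$. Hence $\exp(t\sum_i(v_i+Y_i))$, with the sum restricted to regular rounds, is a supermartingale. By Lemma 11, with probability at least $1-\delta'$, all these partial sums are at most $13w^2\log(1/\delta')$.

Projection onto a convex set containing $\theta^*$ does not increase the distance to $\theta^*$. Telescoping (10) from $\|z_1-\theta^*\|_{W_1}^2\le\lambda_0B^2$ completes the proof. ∎

**Lemma 7.** *If $\lambda_0\in\{\lambda,B^{-2}\}$, then $\log\det(W_{K+1}/\lambda_0)\le d\iota$, and*

$$
\sum_{k\le K}\min\{1,\mathrm{tr}(W_k^{-1}\Sigma_k)\}\le2d\iota,\qquad\sum_{k\le K}\min\{1,\|g_k\|^2_{W_k^{-1}}\}\le2d\iota.
$$

*Proof.* Both $\mathrm{tr}\,\Sigma_k$ and $\|g_k\|_2^2$ are at most $D^2$, and $D^2/\lambda_0\le\omega^2$. The AM–GM inequality gives $\log\det(W_{K+1}/\lambda_0)\le d\log(1+2K\omega^2)\le d\iota$.

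For $A\in\{\Sigma_k,g_kg_k^\top\}$, we have $\det W_{k+1}\ge\det(W_k+A)\ge(1+\mathrm{tr}(W_k^{-1}A))\det W_k$. Apply $\min\{1,u\}\le2\log(1+u)$ and sum over $k$. ∎

## B Useful Lemmas for MNL Mixture MDPs

**Lemma 8.** *Let $f_{k,h}:\mathcal S\to[0,H]$ be determined before episode $k$, with $f_{k,H+1}=0$. Put $u_{k,h}=[f_{k,h}(s_{k,h})-P_{k,h}f_{k,h+1}]_+$. With probability at least $1-\delta/5$,*

$$
\sum_kf_{k,1}(s_{k,1})+\frac1{2H}\sum_{k,h}\mathrm{Var}_{P_{k,h}}(f_{k,h+1})\le3\sum_{k,h}u_{k,h}+18H\iota.
$$

*Proof.* Divide $f$ and $u$ by $H$, and let $v_{k,h}$ denote the rescaled variances. The function $F(t)=t+t^2$ is increasing and 3-Lipschitz on $[0,1]$. Thus

$$
F(f_{k,h}(s_{k,h}))\le F(P_{k,h}f_{k,h+1})+3u_{k,h}=P_{k,h}F(f_{k,h+1})-v_{k,h}+3u_{k,h}.
$$

Let $\xi_{k,h}=P_{k,h}F(f_{k,h+1})-F(f_{k,h+1}(s_{k,h+1}))$. Telescoping over $h$ and using $F(t)\ge t$ gives

$$
\sum_kf_{k,1}(s_{k,1})+\sum_{k,h}v_{k,h}\le3\sum_{k,h}u_{k,h}+\sum_{k,h}\xi_{k,h}.
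$$

The $\xi_{k,h}$ are martingale differences bounded by $2$, with conditional variances at most $9v_{k,h}$. So $\exp(\sum(\xi_{k,h}/18-v_{k,h}/36))$ is a supermartingale. Lemma 11 gives $\sum\xi_{k,h}\le\frac12\sum v_{k,h}+18\iota$ with probability at least $1-\delta/5$. Rearrange and multiply by $H$. ∎

**Lemma 9.** *Suppose the learner is greedy with respect to (5), with triples determined before each episode. Let $x_{k,h},y_{k,h}$ be their values at the visited pairs. With probability at least $1-3\delta/5$, if all triples are valid, then for every $G\subseteq[K]\times[H]$,*

$$
\mathrm{Reg}(K)\le42\sqrt{X\mathcal V_K}+H(300X+24Y+6N+36\iota),
$$

*where $X=\sum_Gx_{k,h}$, $Y=\sum_Gy_{k,h}$ and $N=KH-|G|$.*

*Proof.* Apply Lemma 8 to the three families $[V_{k,h}-V_h^{\pi_k}]_+$, $[V_{k,h}-V_h^*]_+$ and $V_{k,h}$. We work on the intersection of these events and assume that all triples are valid.

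*Step 1: optimism and total variance.* By (3), $Q_{k,h}\ge\min\{H,r_h+\mathbb P_hV_{k,h+1}\}$. Backward induction gives $V_{k,h}\ge V_h^*\ge V_h^{\pi_k}$, so the positive parts above can be dropped. Define

$$
\varepsilon_{k,h}=[V_{k,h}(s_{k,h})-r_h(s_{k,h},a_{k,h})-P_{k,h}V_{k,h+1}]_+\le H,\qquad R=3\sum_{k,h}\varepsilon_{k,h}+18H\iota.
$$

By the Bellman equations, $u_{k,h}\le\varepsilon_{k,h}$ for the first two families, and $u_{k,h}\le1+\varepsilon_{k,h}$ for the third. With $S=\sum_{k,h}\mathrm{Var}_{P_{k,h}}(V_{k,h+1})$, Lemma 8 yields

$$
\mathrm{Reg}(K)\le R,\qquad\sum_{k,h}\mathrm{Var}_{P_{k,h}}(V_{k,h+1}-V^*_{h+1})\le2HR,\qquad S\le6H^2K+2HR.
$$

Since $\mathrm{Var}(f+f')\le2\mathrm{Var}(f)+2\mathrm{Var}(f')$, the last two bounds give $S\le6\mathcal V_K+4HR$.

*Step 2: changing the measure in the bonus.* Let $(q,x,y)$ be valid for the true distribution $P$, and let $V$ take values in $[0,H]$. Put $V'=(V-PV)^2/H\in[0,H]$ and $A=H\,qV'$. Both $\mathrm{Var}_q(V)$ and $\mathrm{Var}_q(V')$ are at most $A$. Applying (3) to $V'$ gives

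$$
A\le\mathrm{Var}_P(V)+H\sqrt{xA}+H^2y,
$$

and hence $A\le2\mathrm{Var}_P(V)+H^2(x+2y)$. Since $x(x+2y)\le(x+y)^2$,

$$
\sqrt{x\,\mathrm{Var}_q(V)}+Hy\le\sqrt{2x\,\mathrm{Var}_P(V)}+H(x+2y).
$$

*Step 3: summation.* By (3), (5) and greediness, $\varepsilon_{k,h}$ is at most twice the bonus. Use Step 2 and Cauchy–Schwarz on $G$, and $\varepsilon_{k,h}\le H$ elsewhere:

$$
R\le6\sqrt{2XS}+H(6X+12Y+3N+18\iota).
$$

By Step 1,

$$
6\sqrt{2XS}\le21\sqrt{X\mathcal V_K}+\sqrt{288HXR}\le21\sqrt{X\mathcal V_K}+R/2+144HX.
$$

Solving for $R$ proves the lemma. ∎

## C Omitted Proofs for Section 3

**Proof of Claim 1.** The first bound follows from $D\le2$. Let $p_{\min}$ be the least value of $p_\theta(s')$ over $\theta\in\Theta$ and all reachable transitions. Then $\kappa=p_{\min}^2$, while $U$ and $\rho$ are both at most $1/p_{\min}$. ∎

For the comparison in Section 2, we interpret $\kappa_F$ on the directions orthogonal to constants, since the Hessian $\mathrm{diag}(p)-pp^\top$ annihilates constants. Take the indicator of a least likely state and subtract its coordinate average. This vector has squared norm at least $1/2$ and quadratic form at most $p_{\min}$. Hence $\kappa_F\le2p_{\min}\le2/\max\{U,\rho\}$.

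## D Omitted Proofs for Section 4

**Proof of Lemma 1.** Use the scheme of Appendix A with $\mathcal C_k=\Theta$, $T_k$ the whole reachable set, $\lambda_0=\lambda$ and $M=2DB$. Then $w=\omega$ and every round is regular. Lemmas 6 and 7, with $\delta'=\delta/(5H)$ and a union bound over $h$, give

$$
\|\theta_{k,h}-\theta_h^*\|^2_{W_{k,h}}\le\lambda B^2+17\omega^2d\iota=17\omega d\iota\,(D^2B^2+2DB+1)=\beta^2.
$$

Since $W_{k,h}\succeq\lambda I$, the Euclidean distance is at most $\beta/\sqrt\lambda=B+1/D$. ∎

**Proof of Lemma 2.** We have $\|\phi(s')-\mu\|_2\le D$. By Lemma 1, the function $Z=(\phi-\mu)^\top(\theta_h^*-\theta_{k,h})$ is at most $DB+1$. By (9), $v\le x$. Lemma 5(ii) with $e^L=e\rho$ now gives (3), because $e/2\le2$. It also gives

$$
\mathbb P_h(\cdot\mid s,a)\le e\rho\,q,\tag{11}
$$

which we use below. ∎

**Proof of Theorem 1.** Since $\mathrm{tr}(W_{k,h}^{-1}\Sigma)\le D^2/\lambda\le1$, Lemma 7 gives

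$$
\sum_{k,h}x_{k,h}\le2\beta^2dH\iota\le34\omega^3d^2H\iota^2.\tag{12}
$$

On the event of Lemma 1, all triples are valid by Lemma 2. Apply Lemma 9 with $G=[K]\times[H]$, so that $N=0$ and $Y=2\rho X$. The total failure probability is at most $4\delta/5$. ∎

## E Omitted Proofs for Section 5

Lemma 1 and inequalities (11) and (12) do not depend on how actions are chosen. They therefore also apply to Algorithm 2.

**Proof of Lemma 3.** Use the scheme of Appendix A with $\mathcal C_k=\mathcal C_{k,h}$, $T_k$ the core set of the visited pair, $\lambda_0=B^{-2}$ and $M=1$. On the event of Lemma 1, both $\theta_h^*$ and $\bar\theta_{k,h}$ lie in $\mathcal C_{k,h}$. Thus, for $s',s''\in T_k$,

$$
(\phi(s')-\phi(s''))^\top(\theta_h^*-\bar\theta_{k,h})\le\frac1{2\beta}\cdot2\beta=1.\tag{13}
$$

Every round is therefore regular. Lemmas 6 and 7 with $\delta'=\delta/(5H)$ bound the squared error by $1+4\cdot17d\iota\le69d\iota$. A union bound over $h$ and the event of Lemma 1 finishes the proof. ∎

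**Proof of Lemma 4.** Write $P=\mathbb P_h(\cdot\mid s,a)$. Markov's inequality gives

$$
q(T^c)\le16\beta^2\,q\big(\|\phi-\mu\|^2_{W_{k,h}^{-1}}\big)=16x.
$$

By (11), $P(T^c)\le16e\rho x\le44\rho x$. If $T$ is empty, this shows $\bar y\ge1$, and (3) is immediate.

Otherwise $P(\cdot\mid T)=p^T_{\theta_h^*}$, so

$$
|PV-p^T_{\theta_h^*}V|\le HP(T^c)\le44H\rho x.
$$

Inequality (13) holds on the core set of every pair $(s,a)$. We may therefore apply Lemma 5(ii) on $T$ with $L=1$. Lemma 3 and (9) give $v\le\bar x$, and thus

$$
|p^T_{\theta_h^*}V-\bar qV|\le\sqrt{\bar x\,\mathrm{Var}_{\bar q}(V)}+2H\bar x.
$$

Adding the two bounds proves the lemma. ∎

**Proof of Theorem 2.** Work on the events of Lemmas 3 and 9, which hold together with probability at least $1-\delta$. Let $G$ consist of the pairs $(k,h)$ for which $s_{k,h+1}$ lies in the core set and $\mathrm{tr}(\bar W_{k,h}^{-1}\bar\Sigma)\le1$. Lemma 7 for the second estimator, together with (12), gives

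$$
X=\sum_G\bar x_{k,h}\le138d^2H\iota^2,\qquad Y=\sum_G\bar y_{k,h}\le2X+88\rho\beta^2dH\iota.
$$

It remains to count the other pairs. For each $h$, Lemma 7 shows that at most $2d\iota$ rounds land in the core set with trace larger than one. A round that leaves the core set has $\|g\|^2_{W_{k,h}^{-1}}>1/(16\beta^2)$. By Lemma 7 for the first estimator, there are at most $32\beta^2d\iota$ such rounds. Hence $N\le34\beta^2dH\iota$.

Substitute these bounds into Lemma 9 and use $\beta^2\le17\omega^3d\iota$. ∎

## F Omitted Proofs for Section 6

### F.1 Useful Lemma

Call a distribution *$\tau$-log-concave* if it is supported on a Euclidean ball and has density there proportional to $\exp(-\|\theta\|_2^2/(2\tau^2)+\ell(\theta))$, with $\ell$ smooth and concave.

**Lemma 10.** *Let $\nu$ be $\tau$-log-concave with mean $m$.*

*(i) If $f$ is smooth, concave and $A$-Lipschitz, the distribution proportional to $e^f\nu$ has its mean within distance $A\tau^2$ of $m$.*

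*(ii) For every $u\in\mathbb R^d$, $\log\nu(e^{u^\top\theta})\le u^\top m+\tau^2\|u\|_2^2/2$.*

*Proof.* For $t\in[0,1]$, the distribution $\nu_t\propto e^{tf}\nu$ is $\tau$-log-concave. Cauchy–Schwarz and Lemma 12 give

$$
\frac{d}{dt}\nu_t(u^\top\theta)=\mathrm{Cov}_{\nu_t}(u^\top\theta,f)\le A\tau^2\|u\|_2.
$$

Integrating over $t$ proves (i). For (ii), take $f=u^\top\theta$. Then $\frac d{dt}\log\nu(e^{tu^\top\theta})=\nu_t(u^\top\theta)\le u^\top m+t\tau^2\|u\|_2^2$, and we integrate once more. ∎

### F.2 Proof of Theorem 3

Set

$$
n=\lfloor H/2\rfloor,\qquad L=\lceil4ne^{2b}\rceil,\qquad\gamma=e^{-6}b_1/3,\qquad\tau^2=2b^2/d.
$$

Note that $He^{2b}\le L\le5ne^{2b}$.

**The instance.** There are $L$ neutral states with reward $0$ and one absorbing state $s_+$ with reward $1$. Every episode starts in a fixed neutral state. The action set is a finite $(\gamma/b)$-net of the unit sphere, consisting of unit vectors.

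From a neutral state $s$, the features are $\phi(s_+\mid s,a)=a$ and $\phi(s'\mid s,a)=-a$ for neutral $s'$. From $s_+$, the features are zero. At stages $h\le n$, all states are reachable from a neutral state. At later stages the state does not change.

At a stage $h\le n$, the probability of moving from a neutral state to $s_+$ is $\sigma(a^\top\theta_h^*)$, where

$$
\sigma(t)=\frac{e^{2t}}{L+e^{2t}}.
$$

Both $\log\sigma$ and $\log(1-\sigma)$ are concave, and $\log\sigma$ is 2-Lipschitz.

Draw the $\theta_h^*$ independently from $\mathcal N(0,\tau^2I)$ conditioned on $\|\theta\|_2\le b$. It suffices to bound the regret averaged over this prior.

**Step 1: gaps.** Each stage $h\le n$ leads to $s_+$ with probability at most $e^{2b}/L\le1/(4n)$. So any policy stays in neutral states with probability at least $3/4$. By symmetry, all neutral states have the same optimal value.

For $h\le n$ and neutral $s$, we have $V^*_{h+1}(s_+)=H-h$ and $V^*_{h+1}(s)\le(H-h)/4$. With $t_h^*=\max_aa^\top\theta_h^*$, this gives

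$$
V_h^*(s)-Q_h^*(s,a)\ge\frac{3H}8\big(\sigma(t_h^*)-\sigma(a^\top\theta_h^*)\big).\tag{14}
$$

The expected regret equals the expected sum of the nonnegative gaps $V_h^*(s_{k,h})-Q_h^*(s_{k,h},a_{k,h})$.

**Step 2: the best action is good.** The norm $\|\theta_h^*\|_2$ has density

$$
\varphi(r)\propto r^{d/2-1}\cdot r^{d/2}e^{-dr^2/(4b^2)},\qquad 0<r\le b.
$$

The second factor is increasing on this interval, so $\varphi(tr)\le t^{d/2-1}\varphi(r)$ for $t\in(0,1]$. Integrating gives $\Pr(\|\theta_h^*\|_2\le tb)\le t^{d/2}$.

Take $t=e^{-6/d}$. Since $b\le d$, we have $tb\ge\max\{3\gamma,b-6\}$. The net property gives $t_h^*\ge\|\theta_h^*\|_2-\gamma$, and therefore

$$
\Pr\big(t_h^*\ge\max\{2\gamma,b-7\}\big)\ge1-e^{-3}.\tag{15}
$$

**Step 3: the posterior mean moves slowly.** Fix $h\le n$. Let $\mathcal F_k$ contain the learner's random seed and the history up to and including $a_{k,h}$. The prior and the likelihood both factorize over stages. The posterior of $\theta_h^*$ is thus the prior multiplied by factors $\sigma(a_{i,h}^\top\theta)$ or $1-\sigma(a_{i,h}^\top\theta)$, one for each $i<k$ with $s_{i,h}$ neutral. In particular, it is $\tau$-log-concave. Its mean $m_k$ is a martingale with $m_1=0$.

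If $s_{k,h}=s_+$, then $m_{k+1}=m_k$. Otherwise let $\alpha=\mathbb E[\sigma(a_{k,h}^\top\theta_h^*)\mid\mathcal F_k]\le1/4$. Lemma 10(ii) gives

$$
\alpha\le L^{-1}\exp(2\|m_k\|_2+2\tau^2).
$$

By Lemma 10(i), a transition to $s_+$ moves the mean by a vector $\xi$ with $\|\xi\|_2\le2\tau^2$. By the martingale property, a transition to a neutral state moves it by $-\alpha\xi/(1-\alpha)$. Whenever $\|m_k\|_2\le\gamma$, it follows that

$$
\mathbb E\big[\|m_{k+1}-m_k\|_2^2\mid\mathcal F_k\big]=\frac{\alpha}{1-\alpha}\|\xi\|_2^2\le\frac{6\tau^4e^{2\tau^2}}L.
$$

Stop the martingale when its norm first exceeds $\gamma$. Orthogonality of increments and Markov's inequality give

$$
\Pr(\|m_k\|_2>\gamma)\le\frac{6(k-1)\tau^4e^{2\tau^2}}{L\gamma^2}.
$$

The right side is at most $1/4$ when $k-1\le K_0$, where

$$
K_0=\frac{L\gamma^2e^{-2\tau^2}}{24\tau^4}\ge\frac{Hd^2\gamma^2}{96b^4}\,e^{2b-4b^2/d}.\tag{16}
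$$

**Step 4: conclusion.** Fix $h\le n$ and $k\le\min\{K,K_0+1\}$. With probability at least $3/4-1/4=1/2$, the state $s_{k,h}$ is neutral and $\|m_k\|_2\le\gamma$. This event is $\mathcal F_k$-measurable. On it, Lemma 13 shows that $a_{k,h}^\top\theta_h^*\le a_{k,h}^\top m_k\le\gamma$ with conditional probability at least $1/e$.

Combining this with (15), with probability at least $1/(2e)-e^{-3}>1/8$, the state is neutral and

$$
t:=a_{k,h}^\top\theta_h^*\le\gamma,\qquad t_h^*\ge\max\{2\gamma,b-7\}.
$$

On this event,

$$
\sigma(t_h^*)-\sigma(t)=\frac{(e^{2t_h^*}-e^{2t})/L}{(1+e^{2t_h^*}/L)(1+e^{2t}/L)}\ge\frac{e^{2t_h^*}(1-e^{-2\gamma})}{2L}\ge\frac{e^{-14}\gamma}{10n}.
$$

Now sum (14) over the $n$ stages and over these episodes, of which there are at least $\min\{K,K_0\}$. The expected regret is at least $cH\gamma\min\{K,K_0\}$, and (16) completes the proof. ∎

### F.3 Proof of Corollary 1

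First take $b=\min\{1,d\sqrt{H/K}\}$ in Theorem 3. Then $Hd^2/b^2\ge K$ and $e^{2b-4b^2/d}\ge e^{-2}$, so the bound is at least $c\min\{HK,dH^{3/2}\sqrt K\}$.

Next take $b=B$. Since $B^2\le d$, the bound is at least $c\min\{HK,B^{-4}e^{2B}d^2H^2\}$. Averaging the two bounds proves the first statement.

For the upper bound, use Theorem 2 with $D=2$ and $\delta=1/(2K)$, together with $\mathrm{Reg}(K)\le HK$. If $B^{-4}e^{2B}\ge K$, both the upper and lower bounds are of order $HK$. Otherwise $B\le C\log(2K)$, and they differ by a factor of at most $CB^7\iota^2$, which is polynomial in $\log(KH)$. ∎

## G Supporting Lemmas

**Lemma 11 (Ville's inequality).** *If $(M_t)$ is a nonnegative supermartingale with $M_0=1$, then $\Pr(\sup_tM_t\ge1/\delta')\le\delta'$.*

**Lemma 12 (Brascamp and Lieb, 1976).** *Let $\nu$ have density proportional to $e^{-\Phi}$ on a convex body, where $\Phi$ is smooth and $\nabla^2\Phi\succeq\tau^{-2}I$. Then $\mathrm{Var}_\nu(f)\le\tau^2\,\nu(\|\nabla f\|_2^2)$ for every smooth $f$.*

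**Lemma 13 (Grünbaum's inequality; see Lovász and Vempala, 2007).** *Under a log-concave density on $\mathbb R^d$, every closed half-space containing the mean has probability at least $1/e$.*
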